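# Likelihood ratios for self-normalized large deviations without smoothness or growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar X$ and $V$ be the mean and standard deviation of $n$ iid observations with density $f$. Chi proved that $P(\bar X+d/n\ge a_nV)/P(\bar X\ge a_nV)\to e^{d/z_0}$, where $z_0$ maximizes $zf(z)$, provided $\log f$ is smooth on the whole line and $a_n\to\infty$ slowly enough. He raised the problem of removing the smoothness condition. We prove the limit for every $a_n\to\infty$ and every measurable $f$ such that $(1+|x|)f(x)$ is bounded and the essential maximum of $zf(z)$ is located only at $z_0$. The last condition is also necessary for the limit to be stable under small shifts. The result follows from a criterion for general distributions: under a non-concentration condition, a stable limit exists exactly when the large deviation rate is differentiable in the shift. The criterion also gives a different limit for densities with a pole, and covers continuous distributions when $a_n$ has a finite positive limit. In each case we obtain the minimum sample size needed to control the positive false discovery rate.

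## 1. Introduction

### 1.1. Background

Let $X,X_1,X_2,\ldots$ be iid with $P(X>0)>0$, and write
$$
\bar X=\frac1n\sum_{i=1}^nX_i,\qquad V^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2,\qquad p_n(u,a)=P(\bar X+u\ge aV).
$$
Thus $p_n(u,a)$ is the probability that the $t$ statistic of the observations $X_i+u$ reaches $a\sqrt n$. It is positive for all $a>0$ when $|u|$ is small. Throughout, $(a_n)$ is a sequence with $a_*:=\inf a_n>0$. We study
$$
R_n(u)=\frac{p_n(u)}{p_n(0)},\qquad\text{where } p_n(u)=p_n(u,a_n),
$$
for shifts $u$ of order $1/n$. Using the divisor $n-1$ in $V^2$ only changes $a_n$ by a factor tending to 1.

The ratio arises in multiple testing. Suppose a fraction $\pi_1$ of the null hypotheses are false, the corresponding data are shifted by $u>0$, and a null is rejected when its $t$ statistic reaches $a_n\sqrt n$. The positive false discovery rate (pFDR) is then $(1-\pi_1)/(1-\pi_1+\pi_1R_n(u))$; see [3, 5]. It is at most $\alpha$ exactly when
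$$
R_n(u)\ge Q:=(1/\pi_1-1)(1/\alpha-1).\tag{1.1}
$$
Let $k_*(u)$ be the least $n\ge2$ satisfying (1.1).

The closest earlier result is Theorem 1.1 of Chi [3]. It states that $R_n(d_n/n)\to e^{d/z_0}$ for $d_n\to d>0$ if $X$ has a density $f$ such that

1. $f$ is bounded and continuous, and $f(x)=O(x^{-1-\gamma})$ as $x\to\infty$ for some $\gamma>0$;
2. $zf(z)$ has a unique maximizer $z_0>0$;
3. $\log f$ is three times differentiable on $\mathbb R$, with bounded second and third derivatives;

and if $a_n\to\infty$ with $a_n^4=o(n/\log n)$. Condition 3 excludes the uniform, exponential and Laplace laws, among others, and its removal is posed as a problem in [3].

An earlier paper [4] treats normal data with any $a_n\to\infty$. It also treats a split-sample statistic with slowly growing $a_n$, for which local singularities of the density enter the answer. For fixed $n$ and $a\to\infty$, Zholud [11] obtained the limit of the ratio for continuous densities, extending work of Bradley and Hotelling. For fixed $a$, Shao [9] found $\lim p_n(0,a)^{1/n}$. Saddlepoint approximations were given by Jing, Shao and Zhou [8] under an integrability condition on the characteristic function of $(X,X^2)$, and by Zhou and Jing [12] for strongly nonlattice laws.

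### 1.2. Main results

For $\kappa\in(0,\infty)$, we say that **property $\mathrm L(\kappa)$** holds if
$$
\frac{p_n(u_n+d_n/n)}{p_n(u_n)}\to e^{\kappa d}\qquad\text{whenever } u_n\to0\text{ and } d_n\to d\in\mathbb R.\tag{1.2}
$$
The conclusion of [3] is the case $u_n=0$, $d>0$, $\kappa=1/z_0$. The necessity statements below refer to the full property (1.2).

**Theorem 1.1.** *Suppose that for some $\delta>0$, the law of $X$ has a density $f$ on $(-\delta,\infty)$ with $(1+|x|)f(x)$ bounded there. Let $a_n\to\infty$ at any rate, and let $z_0\in(0,\infty)$. Then $\mathrm L(1/z_0)$ holds if and only if*
$$
\operatorname*{ess\,sup}_{z>0,\ |z-z_0|>r}zf(z)<\operatorname*{ess\,sup}_{z>0}zf(z)\qquad\text{for every } r>0.\tag{1.3}
$$

Conditions 1 and 2 imply the assumption on $f$ as well as (1.3). Hence both condition 3 and the restriction on $a_n$ can be dropped from Chi's theorem. Continuity is not needed either, even at $z_0$. For instance, the uniform law on $(-1,1)$ has $\mathrm L(1)$.

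Theorem 1.1 rests on the next result, which assumes neither a density nor any moments.

**Theorem 1.2.** *Suppose that for some $\delta>0$,*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\left[\frac{p_n(\delta,Ka_n)}{p_n(0,a_n)}\right]^{1/n}=0.\tag{1.4}
$$
*Let $\kappa\in(0,\infty)$. Then $\mathrm L(\kappa)$ holds if and only if*
$$
\limsup_{n\to\infty}\left|\frac1n\log R_n(u)-\kappa u\right|=o(|u|)\qquad\text{as } u\to0.\tag{1.5}
$$

Conditions (1.4) and (1.5) involve the probabilities only up to factors $e^{o(n)}$, yet they determine the ratio (1.2) up to $1+o(1)$. We give two more applications. The first shows that a pole of the density changes the limit.

**Theorem 1.3.** *Suppose the law of $X$ has a density $f$ on $(-\delta,\infty)$ for some $\delta>0$. Let $z_0>0$ and $\beta\in(0,1)$. Assume that $(1+|x|)f(x)$ is bounded outside every neighborhood of $z_0$, and that*
$$
\lim_{y\to0\pm}|y|^{1-\beta}f(z_0+y)=c_\pm\in[0,\infty),\qquad c_++c_->0.\tag{1.6}
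$$
*Then $\mathrm L(\beta/z_0)$ holds for every $a_n\to\infty$.*

The second application concerns cut-offs of exact order $\sqrt n$. For $s>0$ put
$$
G(z,s)=\inf_{\theta\ge0}E\exp\left\{\frac\theta2\left[1-\frac{(X-z)^2}{s^2}\right]\right\}.\tag{1.7}
$$

**Theorem 1.4.** *Let $X$ have no atoms, let $a_n\to a\in(0,\infty)$, and put $\sigma=(1+a^2)^{-1/2}$. Suppose $EX^2=\infty$ or $EX<a\sqrt{\operatorname{Var}X}$. Then the set $\mathcal Z$ of maximizers of $G(z,\sigma z)$ over $z>0$ is nonempty and compact. For $z\in\mathcal Z$, the infimum defining $G(z,\sigma z)$ is attained at a unique $\theta(z)\in(0,\infty)$. Property $\mathrm L(\kappa)$ holds if and only if $\theta(z)/z=\kappa$ for all $z\in\mathcal Z$.*

The constant $\theta(z)/z$ is the one suggested by saddlepoint approximation. Theorem 1.4, however, needs no condition on characteristic functions and includes all singular continuous laws.

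**Corollary 1.1.** *Suppose $\mathrm L(\kappa)$ holds and $Q>1$. Then*
$$
k_*(u)\sim\frac{\log Q}{\kappa u}\qquad\text{as } u\to0+.
$$
*Moreover, $\log R_n(u_n)\sim\kappa nu_n$ whenever $u_n\to0$ and $n|u_n|\to\infty$.*

For example, let $a_n\to\infty$. The arcsine law on $(-1,1)$ has $z_0=1$ and $\beta=1/2$. It therefore requires asymptotically twice as many observations as the uniform law on the same interval.

Section 2 derives these results from two lemmas. Sections 3 and 4 prove the first lemma, and Section 5 proves the second. The Appendix contains a local limit theorem.

## 2. Proof of main results

The main step is the following one-sided bound.

**Lemma 2.1.** *Suppose (1.4) and (1.5) hold with $\kappa>0$. If $u_n\to0$ and $d_n\to d\in\mathbb R$, then*
$$
\liminf_{n\to\infty}\frac{p_n(u_n+d_n/n)}{p_n(u_n)}\ge e^{\kappa d}.
$$

The idea of its proof is as follows. Cut the event $\{\bar X\ge a_nV\}$ into thin slices according to the value of $\bar X$. On almost every slice, a local limit theorem shows that a single constant governs the response both to shifts $d/n$ and to small fixed shifts $u$. If this constant differed from $\kappa$ on a non-negligible family of slices, that family would violate (1.5) for one sign of $u$. We therefore never need to locate the dominant slices or evaluate their probabilities. Passing from $n$th roots to ratios is a classical theme for random walks [6], and the combination of tilting with local estimates follows Bahadur and Ranga Rao [1].

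The second lemma supplies the exponential rates. Part (c) is a version of Shao's theorem [9] that allows $a_n$ to vary and $EX$ to be negative.

**Lemma 2.2.** *In (a) and (b), suppose that $P(X=0)=0$, that $X$ has a density $f$ on $(0,\infty)$, and that $a_n\to\infty$.*

*(a) If $M=\operatorname{ess\,sup}_{x>0}xf(x)<\infty$, then $[a_n^{n-1}p_n(0)]^{1/n}\to\sqrt{2\pi e}\,M$.*

*(b) If (1.6) holds and $xf(x)$ is bounded on $(0,\infty)$ outside every neighborhood of $z_0$, then $a_n^\beta p_n(0)^{1/n}\to g^*z_0^\beta$. Here $g^*\in(0,\infty)$ depends only on $\beta$ and $c_\pm$.*

*(c) If $X$ has no atoms and $a_n\to a\in(0,\infty)$, then $p_n(0)^{1/n}\to\sup_{z>0}G(z,\sigma z)$, where $\sigma=(1+a^2)^{-1/2}$.*

**Proof of Theorem 1.2.** Assume (1.5). Applying Lemma 2.1 to $(u_n,d_n)$ and to $(u_n+d_n/n,-d_n)$ gives (1.2).

Conversely, assume $\mathrm L(\kappa)$ and set
$$
\Delta_n(\eta)=\sup_{|w|\le\eta}\left|\log\frac{p_n(w+1/n)}{p_n(w)}-\kappa\right|.
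$$
Then $\lim_{\eta\to0}\limsup_n\Delta_n(\eta)=0$, since otherwise some sequence $u_n\to0$ would violate (1.2). Telescoping in steps of $1/n$ and using the monotonicity of $p_n$, we get
$$
|\log R_n(u)-\kappa nu|\le(n|u|+1)\Delta_n(\eta)+\kappa\qquad\text{if } |u|+1/n\le\eta.\tag{2.1}
$$
Taking $\eta=2|u|$ proves (1.5). ∎

**Proof of Theorem 1.1.** Let $M(u)=\operatorname{ess\,sup}_{z>-u}(z+u)f(z)$ for $|u|<\delta$. Lemma 2.2(a), applied to shifts of $X$, gives
$$
R_n(u)^{1/n}\to\frac{M(u)}{M(0)}\quad\text{for small }|u|,\qquad
\left[\frac{p_n(\delta/2,Ka_n)}{p_n(0,a_n)}\right]^{1/n}\to\frac{M(\delta/2)}{KM(0)}.
$$
So (1.4) holds. By Theorem 1.2, it suffices to show that (1.3) is equivalent to $(\log M)'(0)=1/z_0$.

Assume (1.3). Fix $r<z_0/2$ and let $M_r<M(0)$ be the left side of (1.3). On $\{z>-u,\ |z-z_0|>r\}$ we have $(z+u)f(z)\le M_r+|u|\sup f$ almost everywhere. On $\{|z-z_0|\le r\}$, write $(z+u)f(z)=(1+u/z)zf(z)$. It follows that for small $|u|$, the ratio $M(u)/M(0)$ lies between $1+u/(z_0+r)$ and $1+u/(z_0-r)$. Since $r$ is arbitrary, the derivative is $1/z_0$.

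Now suppose (1.3) fails for some $r$. Then $zf(z)$ has essential supremum $M(0)$ on $(z_0+r,\infty)$ or on $(0,z_0-r)$. In the first case, $M(u)/M(0)\ge1+u/(z_0+r)$ for small $u<0$. In the second, $M(u)/M(0)\ge1+u/(z_0-r)$ for small $u>0$. Each inequality rules out the derivative $1/z_0$. ∎

**Proof of Theorem 1.3.** Shifting $X$ by a small $u$ moves the pole to $z_0+u$ and leaves $\beta$ and $c_\pm$ unchanged. By Lemma 2.2(b), for every $K>0$,
$$
\left[\frac{p_n(u,Ka_n)}{p_n(0,a_n)}\right]^{1/n}\to K^{-\beta}(1+u/z_0)^\beta.
$$
This gives (1.4), and (1.5) with $\kappa=\beta/z_0$. ∎

**Proof of Theorem 1.4.** Put $H(z,u)=G(z,\sigma(z+u))$ for $z>-u$. By Lemma 2.2(c),
$$
p_n(u)^{1/n}\to\rho(u):=\sup_{z>-u}H(z,u).
$$
We have $\rho(0)>0$ because $G(z,s)\ge P(|X-z|\le s)$.

Let $\sigma_K=(1+K^2a^2)^{-1/2}$. Taking $\theta=1$ in (1.7) yields
$$
\lim_np_n(1,Ka_n)^{1/n}\le\sqrt e\left[\sup_{z>0}P\left(\left|\frac{X+1}z-1\right|\le\sqrt{\sigma_K}\right)+e^{-1/(2\sigma_K)}\right].
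$$
The right side tends to 0 as $K\to\infty$, because the law of $\log(X+1)$ on $\{X>-1\}$ is a finite measure without atoms. Thus (1.4) holds.

For each $\theta>0$,
$$
H(z,u)\le E\exp\left\{\frac\theta2\left[1-\frac1{\sigma^2}\left(\frac{X+u}{z+u}-1\right)^2\right]\right\}.
$$
As $u\to0$, this bound tends to 0 if $z+u\to0+$, and to $e^{\theta(1-\sigma^{-2})/2}$ if $z\to\infty$. Taking $\theta$ large, we find a compact subset of $(0,\infty)$ outside which $H(\cdot,u)\le\rho(0)/2$ for all small $|u|$. As an infimum of continuous functions, $H$ is upper semicontinuous. Hence $\mathcal Z$ is nonempty and compact.

Let $z\in\mathcal Z$ and $s=\sigma z$. The expectation in (1.7) is strictly convex in $\theta$. The moment assumption implies $E(X-z)^2>s^2$, so the expectation decreases near $\theta=0$. Since $G(z,s)>0$ and $X$ has no atoms, $P(|X-z|<s)>0$, so the expectation tends to infinity with $\theta$. It therefore has a unique minimizer $\theta(z)\in(0,\infty)$.

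By the implicit function theorem, $H$ is smooth near $(z,0)$. The variable $(X-z)^2$ has mean $s^2$ under the optimally tilted law, and so
$$
\partial_u\log H(z,0)=\theta(z)/z.
$$

It follows that $\liminf_{u\to0}\rho(u)\ge\rho(0)$. Thus $H(\cdot,u)$ has a maximizer $z_u$ for small $|u|$, and by upper semicontinuity all limit points of $z_u$ as $u\to0$ lie in $\mathcal Z$. For every $z\in\mathcal Z$,
$$
\frac{H(z,u)}{H(z,0)}\le\frac{\rho(u)}{\rho(0)}\le\frac{H(z_u,u)}{H(z_u,0)}.
$$
By the mean value theorem, the right and left derivatives of $\log\rho$ at 0 are $\max_{\mathcal Z}\theta(z)/z$ and $\min_{\mathcal Z}\theta(z)/z$. Theorem 1.2 completes the proof. ∎

**Proof of Corollary 1.1.** For fixed $n$, the events $\{\bar X+u\ge a_nV\}$ decrease to $\{\bar X\ge a_nV\}$ as $u\downarrow0$. So $R_n(u)\to1$, and hence $k_*(u)\to\infty$.

Let $d_0=\kappa^{-1}\log Q$. If $d>d_0$, then by (1.2), $n=\lceil d/u\rceil$ satisfies (1.1) for small $u$. Thus $\limsup uk_*(u)\le d_0$. If $uk_*(u)\to d<d_0$ along a sequence, then $R_{k_*(u)}(u)\to e^{\kappa d}<Q$, which is impossible. This proves the first assertion. The second follows from (2.1). ∎

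**Remarks.** (i) Boundedness of $f$ near 0 cannot be omitted from Theorem 1.1. The $\chi^2_1$ density satisfies (1.3). For $a_n=n^2$, Lemma 2.2(a) gives $p_n(0)\le C^nn^{-2(n-1)}$, whereas
$$
p_n(1/n)\ge P(0\le X\le n^{-3})^n\ge(cn^{-3/2})^n.
$$
Hence $R_n(1/n)\to\infty$.

(ii) Condition (1.4) cannot be omitted from Theorem 1.2. Let $P(X=\pm1)=1/2$ and $a_n=a$. For small $|u|$, $p_n(u)=P(\bar X\ge x(u))$ for a smooth function $x$ with $x(0)\in(0,1)$ and $x'(0)<0$. Cramér's theorem gives (1.5) with some $\kappa>0$. But $p_n$ is constant on intervals of length of order $1/n$, so (1.2) fails.

## 3. Proof of Lemma 2.1

We first absorb $u_n$ into the distribution. By (1.5) and monotonicity, $R_n(u_n)^{1/n}\to1$. For small $u\ne0$, put
$$
\phi(u)=u^2+\limsup_n\frac1n\log R_n(u+u^2)=\kappa u+o(|u|).
$$
Throughout this section, $X$ stands for $X+u_n$, and $p_n$ refers to this shifted variable. Then (1.4) still holds, after halving $\delta$. Moreover, for each small fixed $u\neq0$,
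$$
p_n(u)=o\big(e^{n\phi(u)}p_n(0)\big).\tag{3.1}
$$

Write $a=a_n$ and take $n$ large enough that $na\ge1$. For $j\in\mathbb Z$, define
$$
m_j=\Big(1+\frac1{na}\Big)^j,\qquad v_j=\frac{m_j}a,\qquad q_j(u)=P(m_j\le\bar X<m_{j+1},\ \bar X+u\ge aV),
$$
and $q_j=q_j(0)$. Note that
$$
m_{j+1}-m_j=v_j/n,\qquad m_{j+1}\le2m_j,\qquad \log(m_{j+1}/m_j)\ge1/(2na).
$$
When $q_j>0$, define a finite measure on $\mathbb R$ by
$$
\mu_{n,j}(A)=q_j^{-1/n}\,P\big((X-m_j)/v_j\in A\big).
$$

**Lemma 3.1.** *There are constants $\eta,C>0$, numbers $\epsilon_k\to0$, and sets $J_n\subset\{j:q_j>0\}$ with $\sum_{j\in J_n}q_j\sim p_n(0)$, which have the following properties. For each sufficiently large integer $k$, all $n\ge n_0(k)$, and all $j\in J_n$:*

*(i) $m_j\ge\eta$;*

*(ii) $\mu_{n,j}([-R,R])\le CR^4$ for all $R\ge1$;*

*(iii) $\mu_{n,j}(I)\le\epsilon_k$ for every interval $I\subset[-\min(k,a/2),k]$ of length at most $1/k$;*

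*(iv) $q_j(u)\le e^{n\phi(u)}q_j$ for $u=\pm1/k$.*

*Proof.* Call a set of indices, depending on $n$, negligible if the sum of $q_j$ over it is $o(p_n(0))$.

*Step 1: small values of $\bar X$.* If $aV\le\bar X\le2\eta$, then $\bar X+\delta\ge\delta\ge(\delta/2\eta)aV$. By (1.4), this event has probability $o(p_n(0))$ when $\eta$ is small enough. Hence $\sum_{m_j\ge\eta}q_j\sim p_n(0)$.

*Step 2: small values of $q_j$.* Some fixed interval $[x_0,x_1]\subset(0,\infty)$ has probability bounded away from 0 for large $n$. Divide it into $O(a)$ intervals of length at most $x_0/a$. If all observations fall in the same one of these, then $\bar X\ge aV$. Therefore $p_n(0)\ge(c/a)^n$ for some constant $c\in(0,a_*)$.

On the event defining $q_j$, we have $\sum X_i^2\le n(1+a_*^{-2})\bar X^2$. So $\max X_i\le n\bar X/2$ for large $n$. Since $\sum X_i=n\bar X$, at least two observations are at least $\bar X/2$. Consequently
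$$
\sqrt{q_j}\le nP(m_j/2\le X\le nm_j).
$$
Each point lies in at most $1+2na\log(2n)$ of the intervals $[m_j/2,nm_j]$. Hence $\sum_j\sqrt{q_j}\le n^3a$ for large $n$.

Put $\lambda=c/(2a)<1$. The indices with $q_j\le\lambda^{4n}$ contribute at most
$$
n^3a\lambda^{2n}\le cn^32^{-n}p_n(0),
$$
so they are negligible. All other indices satisfy $q_j>0$ and
$$
\mu_{n,j}(\mathbb R)=q_j^{-1/n}\le(2a/c)^4.\tag{3.2}
$$

*Step 3: a counting inequality.* For integers $k,R\ge1$, let $\omega_j(k,R)$ be the supremum of $P((X-m_j)/v_j\in I)$ over intervals $I\subset[-\min(R,a/2),R]$ of length at most $1/k$. If all the variables $(X_i-m_j)/v_j$ lie in such an interval, then $V\le v_j/(2k)$ and
$$
1-\min(R/a,1/2)\le\bar X/m_j\le1+R/a.
$$
In particular, $\bar X\ge m_j/2\ge kaV$. For a given $\bar X$, the display confines $\log m_j$ to an interval of length at most $3R/a$, which allows at most $7nR$ indices. Thus
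$$
\sum_j\omega_j(k,R)^n\le7nR\,p_n(0,ka).\tag{3.3}
$$

Take $k=1$. The indices for which $\omega_j(1,R)>2Rq_j^{1/n}$ for some integer $R\geq 1$ contribute at most $p_n(0)\sum_{R\ge1}7nR(2R)^{-n}$, so they are negligible. The remaining indices satisfy $\mu_{n,j}([-R,R])\le4R^2$ for integers $R\le a/2$. For $R>a/2$ we use (3.2). This gives (ii).

Next take $R=k$ in (3.3), and set
$$
\epsilon_k=\frac1k+\limsup_n\left[\frac{p_n(0,ka_n)}{p_n(0,a_n)}\right]^{1/n}.
$$
Then $\epsilon_k\to0$ by (1.4). For fixed $k$, the indices with $\omega_j(k,k)>\epsilon_kq_j^{1/n}$ contribute at most $7nk\epsilon_k^{-n}p_n(0,ka)=o(p_n(0))$. The others satisfy (iii).

*Step 4: fixed shifts.* The indices with $q_j(u)>e^{n\phi(u)}q_j$ contribute at most $e^{-n\phi(u)}p_n(u)$. They are negligible by (3.1).

We have shown that for each fixed large $k$, say $k\ge k_0$, the indices violating (iii) or (iv) are negligible. So is the union of these sets over $k_0\le k\le k_n$, if $k_n\to\infty$ slowly enough. Remove this union, together with the negligible sets used for (i) and (ii). The remaining indices form $J_n$. ∎

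The next result describes a single slice. It is proved in Section 4. For $y\in\mathbb R^n$, let $S(y)=\sum y_i$, and let $V(y)$ be the standard deviation of the coordinates, with divisor $n$.

**Proposition 3.1.** *Let $n\to\infty$, possibly along a subsequence. Let $\mu_n$ be finite measures with $\mu_n([-R,R])\le CR^4$ for all $R\ge1$. Suppose they converge vaguely to a measure $\mu$ with no atoms in $[0,\infty)$. Let $b_n\to b\in[0,\infty)$, put*
$$
\psi_n(t)=\mu_n^{\otimes n}\{0\le S<1,\ V\le t+b_nS/n\},
$$
*and suppose $\psi_n(1)=1$. Then there is $\theta_0\in[0,\infty)$ such that*
$$
\liminf_n\frac1n\log\psi_n(1+h)\ge\theta_0h-o(|h|)\qquad\text{as } h\to0.\tag{3.4}
$$
*If $\theta_0>0$, then in addition*
$$
\psi_n(1+x_n/n)\to e^{\theta_0x}\qquad\text{whenever } x_n\to x\in\mathbb R.\tag{3.5}
$$

**Proof of Lemma 2.1.** We have $p_n(d_n/n)\ge\sum_{j\in J_n}q_j(d_n/n)$ and $\sum_{j\in J_n}q_j\sim p_n(0)$. It therefore suffices to show that
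$$
\sup_{j\in J_n}\left|\frac{q_j(d_n/n)}{q_j}-e^{\kappa d}\right|\to0.\tag{3.6}
$$

Take any subsequence and any indices $j=j_n\in J_n$. By (i) and (ii), there is a further subsequence along which
$$
1/m_j\to r\in[0,\infty),\qquad b_n:=1/a_n\to b\in[0,\infty),\qquad \mu_n:=\mu_{n,j}\to\mu\ \text{ vaguely}.
$$
Applying (iii) to open intervals of length $1/k$ centered at $y\ge0$ shows that $\mu(\{y\})=0$.

In terms of $y_i=(X_i-m_j)/v_j$, the event defining $q_j(u)$ is
$$
\{0\le S(y)<1,\ V(y)\le1+u/m_j+b_nS(y)/n\}.
$$
Hence $q_j(u)/q_j=\psi_n(1+u/m_j)$, and Proposition 3.1 applies.

For fixed $u=\pm1/k$, we have $u/m_j\ge ru-u^2$ for large $n$. By (iv), (3.4) and the monotonicity of $\psi_n$,
$$
\theta_0ru-o(|u|)\le\phi(u)=\kappa u+o(|u|)\qquad\text{as } k\to\infty.
$$
Using both signs of $u$ gives $\theta_0r=\kappa$. In particular $\theta_0>0$. Now (3.5), with $x_n=d_n/m_j$, gives
$$
q_j(d_n/n)/q_j\to e^{\theta_0rd}=e^{\kappa d}.
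$$
The subsequence and the indices were arbitrary, so (3.6) follows. ∎

## 4. Proof of Proposition 3.1

For $\alpha\in\mathbb R$ and $\theta>0$, define
$$
Z(\alpha,\theta)=\int e^{\alpha y+\theta(1-y^2)/2}\,\mu(dy),
$$
and define $Z_n$ in the same way from $\mu_n$. By the growth bound and vague convergence, $Z_n\to Z$ locally uniformly. The same holds if the integrand is multiplied by a continuous function of polynomial growth.

Fix $t>0$, let $x_n\to x$, and put $W=\frac12\sum(y_i^2-t^2)$. Recall that $\sum y_i^2=nV^2+S^2/n$. So for large $n$, the set defining $\psi_n(t+x_n/n)$ has the form
$$
\{0\le S<1,\ W\le t(x+bS)+o(1)\},\tag{4.1}
$$
where the $o(1)$ term is uniform in $S\in[0,1)$.

With $t=1$ and $x_n=0$, the exponential Markov inequality gives $1=\psi_n(1)\le e^{O(1)}Z_n(\alpha,\theta)^n$. Therefore
$$
Z(\alpha,\theta)\ge1\qquad\text{for all }\alpha\in\mathbb R,\ \theta>0.\tag{4.2}
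$$
Since $\mu(\{0\})=0$, letting $\alpha\to\pm\infty$ shows that $\mu$ charges both $(0,\infty)$ and $(-\infty,0)$. In particular, $\mu$ is not carried by a countable set.

It follows that $L=\log Z$ has a positive definite Hessian. Also, $L(\cdot,\theta)$ has a unique minimizer $\alpha(\theta)$, which is smooth in $\theta$. The probability measure
$$
\nu_\theta(dy)\propto e^{\alpha(\theta)y-\theta y^2/2}\mu(dy)
$$
has mean 0. Denote its standard deviation by $t(\theta)$. The function $\ell(\theta)=L(\alpha(\theta),\theta)$ satisfies
$$
\ell'(\theta)=\frac{1-t(\theta)^2}2,\qquad \ell''(\theta)=L_{\theta\theta}-\frac{L_{\alpha\theta}^2}{L_{\alpha\alpha}}>0.
$$
Thus $t(\theta)$ is continuous and strictly decreasing.

**Lemma 4.1.** *Fix $\theta>0$ and let $t=t(\theta)$. If $x_n\to x$, then*
$$
\frac{\psi_n(t+x_n/n)}{\psi_n(t)}\to e^{\theta tx},\qquad \lim_n\frac1n\log\psi_n(t)\ge\frac\theta2(t^2-1).\tag{4.3}
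$$

*Proof.* The strictly convex function $L(\alpha',\theta')+\theta'(t^2-1)/2$ is minimized at $(\alpha(\theta),\theta)$. Hence, for large $n$, the function $\log Z_n(\alpha',\theta')+\theta'(t^2-1)/2$ has a critical point $(\alpha_n,\theta_n)\to(\alpha(\theta),\theta)$. Its value $A_n$ at this point tends to $\ell(\theta)+\theta(t^2-1)/2$.

The probability measure $\nu_n(dy)\propto e^{\alpha_ny-\theta_ny^2/2}\mu_n(dy)$ has mean 0 and variance $t^2$. It converges to $\nu_\theta$ weakly and in all moments. Let $E_n$ denote expectation under $\nu_n^{\otimes n}$. By (4.1),
$$
\psi_n(t+x_n/n)=e^{nA_n}E_n\big[e^{-\alpha_nS+\theta_nW};\ 0\le S<1,\ W\le t(x+bS)+o(1)\big].
$$

Under $E_n$, the pair $(S,W)$ is a sum of iid centered vectors $(y_i,(y_i^2-t^2)/2)$. A nonconstant polynomial takes values in a given coset of $2\pi\mathbb Z$ at only countably many points. So under $\nu_\theta$, the characteristic function of such a vector has modulus less than 1 away from the origin.

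Lemma A.1 now shows that $n$ times the law of $(S,W)$ converges vaguely to $c$ times Lebesgue measure, for some $c>0$, and is uniformly bounded on unit squares. By the latter bound, the region $W<-K$ contributes $O(e^{-\theta K/2})$ to $nE_n[\cdots]$, uniformly in large $n$. Therefore
$$
ne^{-nA_n}\psi_n(t+x_n/n)\to c\int_0^1\!\!\int_{-\infty}^{t(x+bs)}e^{-\alpha(\theta)s+\theta w}\,dw\,ds=c'e^{\theta tx},
$$
where $c'>0$ does not depend on $x$. Both assertions follow, because $\ell(\theta)\ge0$ by (4.2). ∎

**Lemma 4.2.** *There is $\theta>0$ with $t(\theta)\le1$.*

*Proof.* Suppose not. Then $\ell$ is decreasing, so $Z(\alpha(\theta),\theta)$ stays bounded as $\theta\to\infty$. Along some sequence $\theta\to\infty$, the direction of $(\alpha(\theta),\theta)$ converges to a unit vector $(\alpha_*,\theta_*)$ with $\theta_*\ge0$. Put
$$
\Pi(y)=\alpha_*y+\theta_*(1-y^2)/2.
$$
Fatou's lemma gives $\mu\{\Pi>0\}=0$. Since $\mu$ charges both open half-lines, $\theta_*>0$. Thus $\Pi$ has two roots $y_-<0<y_+$, and $\mu(\{y_+\})=0$. By dominated convergence,
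$$
Z(\alpha+s\alpha_*,s\theta_*)=\int e^{\alpha y+s\Pi(y)}\mu(dy)\to\mu(\{y_-\})e^{\alpha y_-}\qquad\text{as } s\to\infty.
$$
For large $\alpha$, this contradicts (4.2). ∎

**Proof of Proposition 3.1.** Suppose first that $t(\theta_0)=1$ for some $\theta_0>0$. Then (3.5) is the first part of (4.3). For small $|h|$ we can write $1+h=t(\theta)$, with $\theta\to\theta_0$ as $h\to0$. The second part of (4.3) gives the lower bound $\theta(h+h^2/2)$, which proves (3.4).

Otherwise, by Lemma 4.2 and continuity, $t(\theta)<1$ for all $\theta>0$. We then take $\theta_0=0$. For $h\ge0$, (3.4) follows from monotonicity. For $h<0$ there are two cases.

If $t(0+)=1$, then $1+h=t(\theta)$ with $\theta\to0$ as $h\uparrow0$, and the preceding argument applies.

If $t(0+)<1$, then for small $|h|$ we have $\psi_n(1+h)\ge\psi_n(t(\theta))$ for every $\theta>0$. By (4.3), the left side of (3.4) is at least $-\theta/2$ for every $\theta>0$, and hence is nonnegative. ∎

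## 5. Proof of Lemma 2.2

The upper bounds use coverings by balls and Chernoff's inequality, as in [3, 9]. When $a_n$ grows exponentially or faster, the number of balls affects the rate. The next lemma keeps track of this.

Suppose $a=a_n\to\infty$, and fix $\epsilon\in(0,1/2)$. Put $z_j=(1+\epsilon/a)^j$ for $j\in\mathbb Z$, put $s=(1+2\epsilon)/a$, and define
$$
\gamma_j=Ee^{-(X/z_j-1)^2/(2s^2)},\qquad w_j=P(|X/z_j-1|\le s).
$$
To avoid confusion with this grid, the pole in part (b) is denoted by $z_*$ in this section.

**Lemma 5.1.** *For large $n$, $\sum_jw_j\le C_\epsilon$, and*
$$
P(\bar X\ge aV,\ z_j\le\bar X<z_{j+1})\le ne^{n/2}w_j\gamma_j^{n-1}.
$$

*Proof.* Each point lies in at most $C_\epsilon$ of the intervals $[(1-s)z_j,(1+s)z_j]$, which gives the first claim. On the event in the second claim,
$$
\frac1n\sum_i\Big(\frac{X_i}{z_j}-1\Big)^2=\frac{V^2+(\bar X-z_j)^2}{z_j^2}\le s^2.
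$$
So $|X_i/z_j-1|\le s$ for some $i$. Take a union bound over $i$ and apply the exponential Markov inequality to the other $n-1$ observations. ∎

**Proof of (a).** Splitting the expectation at $|X/z_j-1|=\epsilon$ gives
$$
\sup_j\gamma_j\le\frac{\sqrt{2\pi}\,sM}{1-\epsilon}+e^{-\epsilon^2/(2s^2)}.
$$
Since $P(\bar X=V=0)=0$, Lemma 5.1 yields $p_n(0)\le C_\epsilon ne^{n/2}(\sup_j\gamma_j)^{n-1}$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the upper bound.

For the lower bound, choose $x_0>0$ and a set $A\subset[x_0,(1+\epsilon)x_0]$ of Lebesgue measure $|A|>0$ on which $xf(x)\ge(1-\epsilon)M$. Put
$$
v=\frac{x_0}{(1+\epsilon)a},\qquad B=\{x\in A^n:\ |V(x)/v-1|\le\epsilon\}.
$$
On $B$ we have $aV(x)\le x_0\le\bar x$. Hence
$$
p_n(0)\ge|B|\left[\frac{(1-\epsilon)M}{(1+\epsilon)x_0}\right]^n.\tag{5.1}
$$

Let $N_1,\ldots,N_n$ be iid standard normal, and set $I=\int_{\mathbb R}P\big((z+vN_i)_{i\le n}\in B\big)\,dz$. Integrating first over $z$ gives
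$$
I=\int_B\frac{e^{-nV(x)^2/(2v^2)}}{\sqrt n\,(2\pi v^2)^{(n-1)/2}}\,dx\le\frac{|B|\,e^{-n(1-\epsilon)^2/2}}{(2\pi v^2)^{(n-1)/2}}.
$$
On the other hand, chi-square tail bounds give $P(|V(N)-1|>\epsilon)\le e^{-cn}$ for some $c>0$ and large $n$. By Jensen's inequality,
$$
\frac I{|A|}\ge\left[\frac1{|A|}\int_AP(z+vN_1\in A)\,dz\right]^n-e^{-cn}.
$$
The bracket tends to 1, because $v\to0$ and translation is continuous in $L^1$. Thus $I\ge e^{-o(n)}$, and
$$
|B|\ge(2\pi v^2)^{(n-1)/2}e^{n(1-\epsilon)^2/2-o(n)}.
$$
Insert this in (5.1), take $n$th roots, and let $n\to\infty$ and then $\epsilon\to0$. ∎

**Proof of (b).** Let $\mu$ have density $c_\pm|y|^{\beta-1}$ on $\{\pm y>0\}$. Let $\mu^v$ be $v^{-\beta}$ times the law of $(X-z_*)/v$. By (1.6), $\mu^v\to\mu$ vaguely as $v\to0$, and $\mu^v([-R,R])\le CR^\beta$ for all $R>0$. So integrals of continuous functions with Gaussian decay converge. Define
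$$
g(x)=\inf_{\theta>0}\int e^{\theta[1-(y-x)^2]/2}\mu(dy),\qquad g^*=\sup_xg(x).
$$
We have $g(x)\ge\mu([x-1,x+1])$, and the choice $\theta=1$ gives a uniform upper bound. Hence $0<g^*<\infty$.

*Lower bound.* Take $x$ with $g(x)>0$. Since $\mu$ has no atoms, $\mu((x-1,x+1))>0$. Also $\mu(\mathbb R)=\infty$. So the integral defining $g(x)$ diverges as $\theta\to\infty$ and as $\theta\to0$, and has a minimizer $\theta\in(0,\infty)$.

Let $v=(1-\epsilon)z_*/a$ and $Y_i=(X_i-z_*)/v$. Under the probability measure proportional to $e^{-\theta(y-x)^2/2}\mu^v(dy)$, the variable $(y-x)^2$ has mean tending to 1 and bounded variance. Chebyshev's inequality and a change of measure give
$$
P\left(\Big|\frac1n\sum_i(Y_i-x)^2-1\Big|\le\epsilon\right)^{1/n}\ge v^\beta\big(g(x)e^{-\theta\epsilon/2}+o(1)\big).
$$
On this event, $aV\le(1-\epsilon^2)z_*$ and $\bar X=z_*+O(v)$, so $\bar X\ge aV$ for large $n$. Letting $\epsilon\to0$ and optimizing over $x$ gives $\liminf a^\beta p_n(0)^{1/n}\ge g^*z_*^\beta$.

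*Upper bound.* Fix $K\ge1$ and put $\zeta_j=a|\log(z_j/z_*)|$. We split the event $\{\bar X\ge aV\}$ according to the index $j$ with $z_j\le\bar X<z_{j+1}$.

For $\zeta_j<K$, use $v=(1+\epsilon)z_*/a$ and $Y_i=(X_i-z_*)/v$. Then $\bar Y$ is bounded and $V(Y)\le(1+\epsilon)^{-1}+o(1)$. Hence $n^{-1}\sum(Y_i-x)^2\le1$ for some $x$ in a finite set that does not depend on $n$. By Chernoff's inequality, these indices contribute at most $[v^\beta(g^*+o(1))]^n$.

For $\zeta_j\ge K$, we use the bound $xf(x)\le C(1+|\log(x/z_*)|^{\beta-1})$ for $x>0$. Substituting $x=z_je^{y/a}$ on $x/z_j\in[1/e,e]$, and using $s\le2/a$, gives
$$
\gamma_j\le e^{-a^2/32}+\frac Ca\int e^{-y^2/32}\Big(1+\Big|\frac{y+\zeta_j}a\Big|^{\beta-1}\Big)dy\le C_1\max\big(a^{-1},\,a^{-\beta}\zeta_j^{\beta-1}\big),
$$
with $C_1$ independent of $K$.

By Lemma 5.1, the indices with $\zeta_j\ge a$ contribute at most $C_\epsilon ne^{n/2}(C_1/a)^{n-1}$. The $n$th root of this quantity is $o(a^{-\beta})$.

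Since $w_j\le\sqrt e\,\gamma_j$, the indices with $K\le\zeta_j<a$ contribute at most
$$
ne^{(n+1)/2}(C_1a^{-\beta})^n\sum_{\zeta_j\ge K}\zeta_j^{-n(1-\beta)}.
$$
On each side of $z_*$, the $\zeta_j$ are at least $\epsilon/2$ apart. So the $n$th root of this bound is at most $(\sqrt e\,C_1K^{\beta-1}+o(1))a^{-\beta}$. Letting $n\to\infty$, then $K\to\infty$, and then $\epsilon\to0$ completes the proof. ∎

**Proof of (c).** Let $\sigma_n=(1+a_n^2)^{-1/2}$, let $\rho=\sup_{z>0}G(z,\sigma z)$, and define
$$
B(z,s)=\Big\{\frac1n\sum_i(X_i-z)^2\le s^2\Big\}.
$$
Minimizing $[V^2+(\bar X-z)^2]/z^2$ over $z>0$ gives the representation used in [3, 9]:
$$
\{\bar X\ge a_nV\}=\bigcup_{z>0}B(z,\sigma_nz)\quad\text{almost surely}.
$$
By the Cramér–Chernoff theorem [7, Section 2.2.1], $P(B(z,s))\le G(z,s)^n$ and $P(B(z,s))^{1/n}\to G(z,s)$.

If $G(z,\sigma z)>0$, then $P(|X-z|<\sigma z)>0$, because $X$ has no atoms. So $\log G(z,s)$ is finite for $s$ near $\sigma z$. It is concave in $s^2$, hence continuous there. Letting $s\uparrow\sigma z$ and optimizing over $z$ shows that $\liminf p_n(0)^{1/n}\ge\rho$.

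For the upper bound, fix a small $\epsilon>0$ and split the union into three parts.

- The union over $z\le\epsilon$ lies in $B(0,2\epsilon)$. Since $P(X=0)=0$, we have $G(0,2\epsilon)\to0$ as $\epsilon\to0$.
- On the union over $z\ge1/\epsilon$, Chebyshev's inequality shows that at least $cn$ observations exceed $c/\epsilon$, where $c>0$ depends only on $\sigma$. This has probability at most $2^nP(X>c/\epsilon)^{cn}$.
- For each $z\in[\epsilon,1/\epsilon]$, upper semicontinuity provides $s>\sigma z$ with $G(z,s)<\rho+\epsilon$. For all $z'$ near $z$ and large $n$, we have $B(z',\sigma_nz')\subset B(z,s)$. By compactness, this part of the union has probability $O((\rho+\epsilon)^n)$.

Letting $\epsilon\to0$ gives $\limsup p_n(0)^{1/n}\le\rho$. ∎

## Appendix

We need a triangular-array form of Stone's local limit theorem [10]. The proof is the standard Fourier argument, as in Breiman [2, Chapter 10].

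**Lemma A.1.** *For each $n$ in an infinite set, let $U_n$ be a sum of $n$ independent copies of a centered vector $\xi_n\in\mathbb R^2$. Suppose that $\sup_nE|\xi_n|^3<\infty$, that $\xi_n\to\xi$ in law, and that $|Ee^{i\tau\cdot\xi}|<1$ for $\tau\ne0$. Then $nP(U_n\in\cdot)$ converges vaguely to a positive multiple of Lebesgue measure, and*
$$
\sup_n\sup_{w\in\mathbb R^2}nP(U_n\in w+[0,1]^2)<\infty.
$$

*Proof.* The covariance matrix $\Sigma$ of $\xi$ is nonsingular. Let $\chi_n$ be the characteristic function of $\xi_n$. Taylor expansion gives $\chi_n(\tau/\sqrt n)^n\to e^{-\tau\cdot\Sigma\tau/2}$. For each $A>0$ there is $c_A>0$ such that $|\chi_n(\tau)|\le e^{-c_A|\tau|^2}$ for $|\tau|\le A$ and large $n$. Near the origin this follows from the same expansion, and elsewhere from the locally uniform convergence of $\chi_n$.

Let $H$ be continuous and integrable, with compactly supported Fourier transform $\hat H$. Then
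$$
nEH(U_n-w)=\frac1{(2\pi)^2}\int\hat H(\tau/\sqrt n)\,e^{-i\tau\cdot w/\sqrt n}\chi_n(\tau/\sqrt n)^n\,d\tau.
$$
This is bounded uniformly in $n$ and $w$. For $w=0$, dominated convergence shows that it tends to $c\int H$, where $c=(2\pi)^{-1}(\det\Sigma)^{-1/2}$.

Choose $H_0(x)=h(x_1)h(x_2)$, where $h(y)=[\sin^2y+\sin^2(\sqrt2\,y)]/y^2$. This function is of the above type and is strictly positive, which gives the bound on unit squares. Apply the limit to $H_0(x)e^{i\tau\cdot x}$ for each $\tau$. By Lévy's continuity theorem, $nH_0(x)P(U_n\in dx)$ converges weakly to $cH_0(x)\,dx$. Dividing by $H_0$ on compact sets gives the vague convergence. ∎
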